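# Undecidability of Time Averaged Consensus in a Direct Coupled Coherent Quantum Observer Network for a Finite Level Quantum System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether time averaged consensus can be verified for a given finite level quantum plant with a general linear coupling to a network of quantum harmonic oscillators. It is shown that no algorithm can do this. The result holds for four identical oscillators, a fixed number of plant levels, fixed couplings and a conserved plant output, with only one integer in the plant Hamiltonian being varied. If zero frequency modes and any finite number of levels are admitted, then the value on which the network agrees when started in the vacuum cannot be computed even to a fixed accuracy. For a single qubit plant with nonzero bias and nonzero tunnelling, approximating the consensus value is PSPACE-hard when the network size is unrestricted and the weights are given in binary. An explicit example is presented.

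## I. Introduction

A direct coupling coherent observer is a quantum system which is joined to a quantum plant by an interaction Hamiltonian in order to estimate a plant variable; e.g., see [2]–[4]. The combined system is closed, and so convergence is required only in a time averaged sense. The paper [1] defined time averaged consensus for a network of oscillators, and gave sufficient conditions for it when the plant is a qubit with zero Hamiltonian. It is natural to seek a necessary and sufficient test for general finite level plants, along with a method of calculating the value on which the network agrees. For linear plants, both are problems in linear algebra.

We establish three results on these questions.

1. Time averaged consensus is undecidable for finite level plants with general linear couplings to four identical oscillators. The total Hamiltonian is bounded below, and the plant output is a conserved qubit observable as in [1] (Theorem 1).
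2. For a four node network with zero frequency modes, started in the vacuum, no algorithm distinguishes a limiting mean error of zero from one larger than $1/6$ in magnitude. Here the number of plant levels is part of the input, and the total Hamiltonian is not bounded below (Theorem 2).
3. For a fixed qubit plant with nonzero bias and tunnelling, and networks designed exactly as in [1] with weights given in binary, approximating the consensus value to within $1/100$ is PSPACE-hard (Theorem 3).

Undecidable problems are known in classical and quantum control; e.g., see [5], [6]. The closest earlier results are those of [7] on long time averages in infinite spin chains, and those of [8], [9] on finitely many bosonic modes. The papers [8], [9] encode Diophantine equations using interactions of higher degree in the mode operators. In our systems there are four modes, the oscillator Hamiltonian is quadratic, and the coupling is linear in the oscillator variables. Also related is the undecidability of the existence of power series solutions to linear partial differential equations [10].

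PSPACE-hardness of time averages is known for many interacting spins [11]–[13], and hardness results for the finite time dynamics of impurity models are given in [14], [15]. Theorem 3 concerns the exact infinite time limit for one qubit. Our proofs use the Jaynes–Cummings model [16], counter machines [17], the linearization of noncommutative rational expressions [18], and the idea from [19] of evaluating a game tree at zero energy.

## II. Quantum Systems

**Quantum Plant.** The plant has Hilbert space $\mathbb C^d$. Its Hamiltonian $\mathcal H_p$ and its output $z_p$ are Hermitian matrices. The Pauli matrices are denoted by $\sigma_1,\sigma_2,\sigma_3$.

**Quantum Observer Network.** Node $i=1,\dots,N$ has variables $q_i,p_i$ with $[q_i,p_i]=2\mathbf i$, annihilation operator $a_i=(q_i+\mathbf ip_i)/2$, and output $z_{oi}=q_i$. Writing $x_o=(q_1,p_1,\dots,q_N,p_N)^T$, the total Hamiltonian is

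$$
\mathcal H_a=\mathcal H_p+\mathcal H_o+\sum_{i=1}^N(X_iq_i+Y_ip_i),\qquad \mathcal H_o=\tfrac12x_o^TR_ox_o. \tag{1}
$$

Here $R_o$ is real symmetric and $X_i,Y_i$ are Hermitian plant matrices. We ignore additive constants in Hamiltonians. The system is *rational* if all of its matrices have entries in $\mathbb Q+\mathbf i\mathbb Q$.

Vectors with finitely many photons are analytic vectors for (1). Hence (1) is essentially self-adjoint on these vectors; see [20, Theorem X.39]. Let $\mathcal D$ be the space of vectors with finite mean photon number. The Heisenberg equation for $x_o(t)$ is linear with a bounded forcing term, so the outputs are defined on $\mathcal D$ for all $t$.

When $z_p^2=I$, the design of [1] with $\alpha_1=[1~~0]^T$ is the special case

$$
\mathcal H_a=\mathcal H_p+\tfrac12\sum_{i=1}^N\Big(\sum_{j=0}^N\mu_{ij}\Big)p_i^2+\tfrac12\sum_{0\le i<j\le N}\mu_{ij}(q_i-q_j)^2. \tag{2}
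$$

Here $q_0=z_p$, and the $\mu_{ij}$ are the edge weights of a connected graph on $\{0,\dots,N\}$.

**Definition 1.** The system (1) achieves *time averaged consensus* if

$$
\lim_{T\to\infty}\frac1T\int_0^T\big(z_{oi}(t)-z_p(t)\big)\psi\,dt=0
$$

for every $i$ and every $\psi\in\mathcal D$. For a given initial state, the *mean error* of node $i$ is the limit of $\frac1T\int_0^T\langle z_{oi}(t)-z_p(t)\rangle dt$.

**Counter Machines.** A two counter machine has counters $n_1,n_2\in\mathbb N$ and finitely many states, including an initial state $s_0$. Each state $s$ carries one of the following instructions:

- *Increment:* add one to $n_k$ and go to $s'$.
- *Test:* if $n_k>0$, subtract one from $n_k$ and go to $s'$; otherwise go to $s''$.
- *Halt.*

For every recursively enumerable set $\mathcal S\subset\mathbb N$, there is such a machine which halts from the counter values $(2^m,0)$ exactly when $m\in\mathcal S$; see [17, Chapter 14]. We may assume that this run is unbounded when $m\notin\mathcal S$. Indeed, the machine simulates a register machine by storing the registers as exponents of primes, and we can include a register which counts the steps.

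By loading the input with increment instructions, it also follows that halting from $(0,0)$ is undecidable when the machine is the input.

## III. Constructing an Observer Network with an Undecidable Consensus Property

We first construct a system whose time averaged error detects the kernel of an operator $K$. We then choose $K$ to encode a counter machine.

Let $N=4$, and let the plant space be $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^\ell$. The output is $z_p=\sigma_3$ on the first factor, and $\tau=|0\rangle\langle1|$ acts on the second factor. Define four commuting modes by

$$
\begin{bmatrix}b\\c_1\\c_2\\c_3\end{bmatrix}
=\frac12\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{bmatrix}
\begin{bmatrix}a_1\\a_2\\a_3\\a_4\end{bmatrix}
-\begin{bmatrix}z_p\\0\\0\\0\end{bmatrix}.
$$

Then, with signs depending on $i$ and $k$,

$$
z_{oi}-z_p=\tfrac12(b+b^*)+\tfrac12\sum_{k=1}^3\pm(c_k+c_k^*). \tag{3}
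$$

Let $\hat n=\sum_kc_k^*c_k$, and let $\mathcal P$ be the linear span of the vectors

$$
\xi_n=(c_1^*)^{n_1}(c_2^*)^{n_2}(c_3^*)^{n_3}|0\rangle .
$$

A *pencil* is a matrix whose entries are integer linear combinations of $1$, $c_k$ and $c_k^*$. A square pencil $L$ of size $\ell$ is *graded* if it commutes with $Q=\hat n+M$ for some diagonal integer matrix $M$. The eigenspaces of $Q$ are finite dimensional, and their algebraic direct sum is $\mathbb C^\ell\otimes\mathcal P$. On this space, a graded $L$ is therefore injective if and only if it is bijective, and this holds if and only if $L^*$ is bijective.

Let $K$ be a symmetric pencil acting on the third plant factor and the modes $c_k$. We identify $K$ with its self-adjoint closure, and write $P_K$ for the projection onto its kernel. Define

$$
h(K)=\mathcal N+b^*\tau+b\tau^*+(2\tau^*\tau-1)K,\qquad \mathcal N=b^*b+\tau^*\tau. \tag{4}
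$$

This is a Jaynes–Cummings Hamiltonian whose detuning is an operator. Both $h(K)$ and $h(K)+Q$ are rational Hamiltonians of the form (1), and both commute with $z_p$. For $h(K)+Q$, the quadratic part is $\sum_ia_i^*a_i$, so that $R_o=\frac12I$.

For either value of $z_p$, let $|j,n\rangle$ denote the state with $\tau^*\tau=j$ and $b^*b=n$.

**Lemma 1.** *Let $\mathcal H_a=h(K)$, or let $K$ be graded and $\mathcal H_a=h(K)+Q$. Then the time averages of $b(t)$ and $b(t)^*$ converge strongly on $\mathcal D$ to $\bar b$ and $\bar b^*$, where*

$$
\bar b=\tfrac12P_K\otimes|0,0\rangle\big(\langle0,1|-\langle1,0|\big). \tag{5}
$$

*Proof.* If $Q$ is present, it commutes with $b$ and $h(K)$, and so it does not affect $b(t)$. Also, $K$ commutes with every term in (4) and with $b$. Thus, we first replace $K$ by a real number $\kappa$.

Direct multiplication gives $(h(\kappa)-\mathcal N)^2=\kappa^2+\mathcal N$. Hence, on the subspace $\mathcal N=n$, every eigenvalue of $h(\kappa)$ has the form

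$$
n+x,\qquad x^2=\kappa^2+n. \tag{6}
$$

The operator $b$ maps $\mathcal N=n+1$ into $\mathcal N=n$, and time averaging retains only its matrix elements between equal energies. Equality of the energies $n+1+x$ and $n+y$ requires $y=x+1$ and $x^2=y^2+1$. This gives $x=-1$ and $y=0$, and hence $\kappa=0$ and $n=0$. The corresponding eigenvectors are $(|0,1\rangle-|1,0\rangle)/\sqrt2$ and $|0,0\rangle$. This proves (5) for scalar $K$, and the same calculation applies to $b^*$.

Dominated convergence with respect to the spectral measure of $K$ gives the result on each eigenspace of $\mathcal N$. Since $\mathcal N$ is conserved, the operators $b(t)(\mathcal N+1)^{-1/2}$ and $b(t)^*(\mathcal N+1)^{-1/2}$ are uniformly bounded. The result therefore extends to $\mathcal D$. ∎

Suppose that initially $z_p=1$, $\tau^*\tau=0$, and the mode $\frac12\sum_ia_i$ is thermal with mean photon number $\bar n\ge0$. Suppose also that the factors on which $K$ acts are independently in a state $\rho$. The state $\varrho$ of the mode $b$ is then a Gaussian mixture of coherent states with mean $-1$ and variance $\bar n$. A Gaussian integration gives

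$$
\big\langle\tfrac12(\bar b+\bar b^*)\big\rangle
=\tfrac12\operatorname{Re}\langle1|\varrho|0\rangle\operatorname{tr}(\rho P_K)
=-\frac{e^{-1/(1+\bar n)}}{2(1+\bar n)^2}\operatorname{tr}(\rho P_K). \tag{7}
$$

The remaining terms in (3) could survive time averaging through accidental resonances. The next lemma excludes these at all energies.

**Lemma 2.** *Let $L$ be a graded pencil, and let*

$$
K=2\begin{bmatrix}0&L^*\\L&0\end{bmatrix},\qquad \mathcal H_a=h(K)+Q, \tag{8}
$$

*where the grading of $L$ is used in both blocks. Then the time averages of $c_k(t)$ and $c_k(t)^*$ converge strongly to zero on $\mathcal D$.*

*Proof.* On each eigenspace of $Q$, the operator $K/2$ has an integer matrix in the basis formed from the vectors $\xi_n$. Hence every eigenvalue $\kappa$ of $K$ is twice an algebraic integer, and every $x$ in (6) is an algebraic integer.

The operators $z_p,\mathcal N,Q,K,\mathcal H_a$ have a common eigenbasis. The energies are $q+n+x$, where $q$ is the eigenvalue of $Q$. Now $c_k$ preserves $n$ and lowers $q$ by one. A matrix element between equal energies would thus require

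$$
x^2=\kappa^2+n,\qquad (x+1)^2=\kappa'^2+n
$$

for two eigenvalues $\kappa,\kappa'$ of $K$. Then $\frac12=\frac12(\kappa'^2-\kappa^2)-x$ would be an algebraic integer, which is false.

The averages of $c_k(t)$ and $c_k(t)^*$ therefore tend to zero on each joint eigenspace of $\mathcal N$ and $Q$. Conservation of $Q$ extends this to $\mathcal D$, as in Lemma 1. ∎

It follows from (3) that, for the system (8), every time averaged error converges to $\frac12(\bar b+\bar b^*)$. This operator is zero if $L$ is injective. Otherwise it has norm $1/\sqrt8$.

We now construct $L$. A matrix $F$ of operators on $\mathcal P$ will be called *realizable of degree $j$* if

$$
F=CL^{-1}B,\qquad MB=0,\qquad CM=-jC,
$$

where $B,C$ are integer matrices and $L$ is a bijective pencil graded by $M$. Such an $F$ raises $\hat n$ by $j$. The following is a graded version of the standard linearization procedure; e.g., see [18].

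**Lemma 3.**

*(i) Integer matrices and the operators $c_k,c_k^*$ are realizable. Realizability is preserved by products and by sums of terms of equal degree.*

*(ii) If $F$ is realizable of degree zero, then so is $F^*$.*

*(iii) If $F=CL^{-1}B$ is square and realizable of degree zero, then*

$$
\hat L=\begin{bmatrix}L&-B\\C&0\end{bmatrix} \tag{9}
$$

*is a graded pencil which is injective exactly when $F$ is injective. In that case, $F^{-1}$ is realizable of degree zero.*

*Proof.* (i) For an integer matrix, take $L=I$ and $M=0$. If $c$ is $c_k$, an integer, or $c_k^*$, with degree $j=-1,0,1$ respectively, we can take

$$
L=\begin{bmatrix}1&0\\-c&1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=[0~~1],\quad M=\operatorname{diag}(0,-j). \tag{10}
$$

For a sum, take $L$ and $M$ block diagonal, stack the matrices $B_i$, and place the matrices $C_i$ side by side. For a product $F_2F_1$, take

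$$
L=\begin{bmatrix}L_1&0\\-B_2C_1&L_2\end{bmatrix},\quad B=\begin{bmatrix}B_1\\0\end{bmatrix},\quad C=[0~~C_2],
$$

with $M=\operatorname{diag}(M_1,M_2-j_1I)$.

(ii) We have $F^*=B^T(L^*)^{-1}C^T$.

(iii) The matrix $\operatorname{diag}(M,0)$ grades $\hat L$. The equation $\hat L(x,y)=(0,w)$ is equivalent to $x=L^{-1}By$ and $Fy=w$. This proves the claim about injectivity, and identifies $F^{-1}$ with the lower right block of $\hat L^{-1}$. ∎

Since $c_kc_k^*$ is invertible, the operators

$$
D_k=(c_kc_k^*)^{-1}c_k,\qquad Z_k=1-c_k^*D_k
$$

are realizable. On the vectors $\xi_n$, the operator $c_k^*$ increases $n_k$ by one. The operator $D_k$ decreases $n_k$ by one, and gives zero if $n_k=0$. Both act with coefficient one. Hence $Z_k$ is the projection onto $n_k=0$, and provides an exact zero test.

Take the machine associated with a recursively enumerable set $\mathcal S$, and define

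$$
\Phi=\sum_{\text{increment}}|s'\rangle\langle s|\,c_k^*D_3+\sum_{\text{test}}\Big(|s'\rangle\langle s|\,c_3^*D_k+|s''\rangle\langle s|\,Z_k\Big).
$$

This operator is realizable of degree zero. As long as $n_3>0$, it performs one step of the machine, using the third mode as a supply of photons. It maps each basis vector $|s\rangle\otimes\xi_n$ to another such vector or to zero. Thus $(2-\Phi)^{-1}=\sum_{j\ge0}2^{-j-1}\Phi^j$ on every eigenspace of $\hat n$, and

$$
G=Z_3\Big(\sum_s\langle s|\Big)(2-\Phi)^{-1}|s_0\rangle
$$

is realizable of degree zero.

All of the coefficients in this series are nonnegative. Therefore $G\xi_{(\mu,0,r)}\ne0$ exactly when the run from $(\mu,0)$ at some time satisfies $n_1+n_2=\mu+r$. The sum $n_1+n_2$ changes by at most one at each step. Hence $G\xi_{(\mu,0,r)}=0$ for some $r\ge0$ if and only if the run is bounded.

Now consider the realizable operator

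$$
F_\mu=(c_1^*c_1-\mu)^2+c_2^*c_2+G^*G .
$$

It preserves $\hat n$ and is a sum of three nonnegative operators. Within an eigenspace of $\hat n$, the common kernel of the first two is either zero or spanned by a single vector $\xi_{(\mu,0,r)}$. Thus $F_\mu$ fails to be injective exactly when the run from $(\mu,0)$ is bounded. For $\mu=2^m$, this means that $m\in\mathcal S$.

Finally, we use the pencil (9) for $F_\mu$ in (8). If $\mu$ is realized by (10), then it enters this pencil affinely and only through the constant term. The size and grading do not depend on $\mu$. So $\mu$ enters (1) only through $\mathcal H_p$.

If the network starts in a thermal state of positive temperature and the third plant factor is maximally mixed, then $\rho$ in (7) is faithful. In this case, (7) is nonzero whenever $P_K\ne0$. These arguments prove our main result.

**Theorem 1.** *Let $N=4$ and $R_o=\frac12I$. For every recursively enumerable set $\mathcal S\subset\mathbb N$, there are a dimension $d$ and rational Hermitian matrices $H_0,H_1,X_i,Y_i,z_p$, with $z_p^2=I$, for which the system (1) with $\mathcal H_p=H_0+2^mH_1$ has the following properties.*

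*(i) The output $z_p$ is conserved for every $m$.*

*(ii) If $m\notin\mathcal S$, then time averaged consensus is achieved.*

*(iii) If $m\in\mathcal S$, then the time averaged errors converge strongly on $\mathcal D$ to a common operator of norm $1/\sqrt8$. Moreover, for one initial plant state independent of $m$, the mean errors are nonzero whenever the network starts in a thermal state of positive temperature.*

*In particular, taking $\mathcal S$ to be nonrecursive, no algorithm decides time averaged consensus for this one parameter family.*

**Remark 1.** The theorem also rules out any necessary and sufficient condition which asks for a finite, algorithmically checkable certificate. An example would be feasibility at some level of a computable hierarchy of rational matrix inequalities. The values of $m$ having a certificate would form a recursively enumerable set, whereas the complement of a nonrecursive $\mathcal S$ is not recursively enumerable.

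## IV. Constructing an Observer Network with an Uncomputable Consensus Value

In Theorem 1, the error for a particular initial state may be very small. We now obtain a fixed gap from the vacuum by taking $\mathcal H_a=h(K)$. This corresponds to

$$
\mathcal H_o=\tfrac1{16}\Big[\Big(\sum_{i=1}^4q_i\Big)^2+\Big(\sum_{i=1}^4p_i\Big)^2\Big], \tag{11}
$$

so that the modes $c_k$ have zero frequency. The mode $c_3$ will be left uncoupled.

Identify a function $f$ on $\mathbb N^2$ with the vector $\sum_nf(n)\xi_n/(n_1!\,n_2!)$ of the first two modes. If $e_k$ is the $k$th unit vector, then

$$
\|f\|^2=\sum_n\frac{|f(n)|^2}{n_1!\,n_2!},\qquad (c_kf)(n)=f(n+e_k),\qquad (c_k^*f)(n)=n_kf(n-e_k).
$$

In particular, every function bounded by one defines a vector with $\|f\|^2\le e^2<8$, whether or not the function is computable.

Given a two counter machine, introduce an unknown $f_s$ for each state, an unknown $g_s$ for each test state, and unknowns $w,w_1,w_2$. Let $u$ be the number of unknowns other than $w$. Consider the equations

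$$
\begin{aligned}
&f_s=c_kf_{s'}&&\text{(increment states)},\\
&c_kf_s=f_{s'},\quad f_s-f_{s''}=c_k^*g_s&&\text{(test states)},\\
&f_s=0&&\text{(halt states)},\\
&w=40u\,(f_{s_0}-c_1^*w_1-c_2^*w_2).
\end{aligned} \tag{12}
$$

These equations define a rectangular pencil $L$, and we set $K=\begin{bmatrix}0&L^*\\L&0\end{bmatrix}$. By essential self-adjointness, the kernel of $K$ consists of all finite norm vectors which satisfy its equations componentwise. Let $\phi$ be the unit vector whose $w$ component is the vacuum and whose other components vanish.

Suppose that the machine halts from $(0,0)$. For any solution of (12), the value $f_s(n)$ is constant along the run and is zero at its end. Hence $w(0)=40u\,f_{s_0}(0)=0$. It follows that $P_K\phi=0$.

Suppose instead that it does not halt. Let $f_s(n)=1$ if the machine runs forever from $(s,n)$, and let $f_s(n)=0$ otherwise. Also, let

$$
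g_s(n)=\frac{(f_s-f_{s''})(n+e_k)}{n_k+1},\qquad
w_1(n)=\frac{f_{s_0}(n+e_1)}{n_1+1},\qquad
w_2(n)=\mathbf 1_{\{n_1=0\}}\frac{f_{s_0}(n+e_2)}{n_2+1}.
$$

These functions are bounded by one, and they solve (12) with $w=40u|0\rangle$. Therefore

$$
\|P_K\phi\|^2\ge\frac{(40u)^2}{(40u)^2+8u}>0.99 .
$$

It remains to remove the contribution of the modes $c_k$ to the mean of (3). Adjoin one more qubit to the plant, with Pauli matrices $\sigma_j'$ and initial value $\sigma_3'=1$. Replace $c_k,c_k^*$ in $K$ by $\sigma_1'c_k,\sigma_1'c_k^*$. On the two eigenspaces of $\sigma_1'$, the new pencil equals $K$ and $(-1)^{\hat n}K(-1)^{\hat n}$ respectively. Since $(-1)^{\hat n}\phi=\phi$, the weight of the initial state in the kernel is unchanged.

The unitary $\sigma_3'(-1)^{\hat n}$ now commutes with $\mathcal H_a$, fixes the initial state, and anticommutes with each $c_k$. Hence $\langle c_k(t)\rangle=0$. Starting with $z_p=1$ and $\tau^*\tau=0$, Lemma 1 and (7) show that every mean error equals $-\|P_K\phi\|^2/(2e)$. Since $0.99/(2e)>1/6$, we obtain the following result.

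**Theorem 2.** *Consider the four node network (11), started in the vacuum of $a_1,\dots,a_4$. From any two counter machine, one can compute a rational finite level plant, rational couplings, and an initial plant basis state with conserved output $z_p=1$, such that the four mean errors exist and are equal. Their value is zero if the machine halts from $(0,0)$, and is less than $-1/6$ otherwise. Hence no algorithm computes the common time averaged mean output of these systems to within $1/12$.*

**Remark 2.** The Hamiltonian in Theorem 2 is not bounded below, as is common for driven systems described in a rotating frame. Theorems 1 and 2 both concern exactly specified coefficients. We make no claim that the constructions tolerate perturbations of these coefficients.

## V. Constructing a PSPACE-Hard Consensus Value for a Single Qubit Plant

We now return to a single qubit and the design (2). Fix nonzero rational numbers $\epsilon$ (the bias) and $\Delta$ (the tunnelling), and let

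$$
z_p=\sigma_3,\qquad\mathcal H_p=\epsilon\sigma_3+\Delta\sigma_1. \tag{13}
$$

The plant starts in the state $\uparrow$ with $z_p=1$, and the network starts in the ground state of $\mathcal H_o$.

**The Network.** The graph will consist of triangles which share only the plant node. For triangle $j$, choose $\nu_j>0$ and $0<\lambda_j\le1$. Give its two plant edges the weight $\nu_j\lambda_j^2/4$, and its third edge the weight $\nu_j(\lambda_j^{-2}-\lambda_j^2/4)$.

The difference of its two node positions is uncoupled from the plant and has mean zero. Their average is $(b_j+b_j^*)/\lambda_j$, where $b_j$ is an annihilation operator. Omitting the uncoupled modes, (2) becomes

$$
\mathcal H_p+\sum_j\nu_j(b_j-\lambda_jz_p/2)^*(b_j-\lambda_jz_p/2).
$$

This operator has discrete spectrum, so the time average of $\langle z_p(t)\rangle$ has a limit $v$. Also,

$$
\frac{d}{dt}\langle b_j\rangle=-\mathbf i\nu_j\big(\langle b_j\rangle-\lambda_j\langle z_p\rangle/2\big),
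$$

and $\langle b_j\rangle$ is bounded by conservation of energy. Hence the mean output of every node also has time average $v$. We call $v$ the *consensus value*.

Let $W_j(x)=e^{x(b_j^*-b_j)}$ and $\sigma_\pm=(\sigma_1\pm\mathbf i\sigma_2)/2$. Conjugation by $\prod_jW_j(-\lambda_jz_p/2)$ is the usual polaron transformation. It leaves $z_p$ unchanged and gives the Hamiltonian and initial state

$$
H=\sum_j\nu_jb_j^*b_j+\epsilon\sigma_3+\Delta(\sigma_-W+\sigma_+W^*),\qquad
\psi={\uparrow}\otimes\prod_jW_j(-\lambda_j/2)|0\rangle,
$$

where $W=\prod_jW_j(\lambda_j)$. If $P_E$ denotes the eigenprojection of $H$ for the eigenvalue $E$, then

$$
v=\sum_E\langle P_E\psi,z_pP_E\psi\rangle. \tag{14}
$$

The matrix elements of $W_j(x)$ between states with zero or one photon are

$$
e^{-x^2/2}\begin{bmatrix}1&-x\\x&1-x^2\end{bmatrix}. \tag{15}
$$

**The Game Tree.** It is PSPACE-complete to decide the truth of a formula $\exists x_1\forall x_2\cdots\exists x_n\,\varphi$, where $n$ is odd and $\varphi$ is in conjunctive normal form; see [21]. Given such a formula, introduce *tokens* $t_0,\dots,t_n$, tokens $u_{ik},u'_{ik}$ for $1\le i\le n$ and $k\in\{0,1\}$, and a token $y_C$ for each clause $C$.

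Starting from the set $r=\{t_0\}$, two players take turns to make the following moves, one token at a time.

1. For $i=1,\dots,n$ in order: add $u_{ik}$ for either value of $k$, then add $u'_{ik}$, and then add $t_i$.
2. Add one token $y_C$.
3. Remove a token $u_{ik}$ which is present and for which $x_i=k$ is a literal of $C$.

A player who cannot move loses. The first player chooses the existential variables and the literal, while the second chooses the universal variables and the clause. Thus the first player wins exactly when the formula is true.

A *position* is a set which can occur in this game, or the empty set. Two nonempty positions differ by one token only if one is a child of the other in the game tree. This is because a later token never occurs without all of the earlier ones, apart from the single removal in step 3.

Let $V$ be the number of positions. Let $\Gamma$ be the adjacency matrix of the tree, extended by zero on $\emptyset$, and let $\Pi$ be the projection onto its kernel.

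**Lemma 4.** *The nonzero eigenvalues of $\Gamma$ have magnitude at least $1/V$. If the formula is true, then $\Pi|r\rangle=0$. If it is false, then $\|\Pi|r\rangle\|\ge V^{-1/2}$, and $\Pi|r\rangle$ is supported on positions of odd size.*

*Proof.* A forest has at most one perfect matching. Hence every minor of its biadjacency matrix is $0$ or $\pm1$. A nonsingular submatrix of maximal size therefore has an inverse with entries $0,\pm1$, whose norm is at most $V$. Interlacing of singular values gives the first claim.

Suppose that the player to move from $S$ loses, and fix a winning strategy for the opponent. Let $x_S$ be the sum of all positions reachable from $S$ under this strategy in $2j$ moves, $j\ge0$, taken with sign $(-1)^j$. In $\Gamma x_S$, each child of a summand is cancelled by the contribution of the opponent's reply. Thus $\Gamma x_S$ is the parent of $S$, or is zero if $S=r$.

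If the formula is true, we apply this to a suitable child of $r$, and find that $|r\rangle$ is in the range of $\Gamma$. If it is false, then $x_r$ is a kernel vector with $\langle r|x_r\rangle=1$ and $\|x_r\|^2\le V$. Finally, $(-1)^{|S|}$ anticommutes with $\Gamma$ and hence commutes with $\Pi$. ∎

**The Frequencies.** Take one symbol for each $t_i$ and each $y_C$, and three symbols $A_i,B_i,E_i$ for each variable. If there are $D$ symbols, give them the values $\beta^{D+1}+\beta^l$, $l=1,\dots,D$, where $\beta=3D$.

Assign to each token a mode with an integer label $\omega$. The label of $t_i$ or $y_C$ is its symbol, and

$$
\omega(u_{i0})=A_i,\quad\omega(u_{i1})=B_i,\quad\omega(u'_{i0})=B_i+E_i,\quad\omega(u'_{i1})=A_i+E_i .
$$

The sum $\omega(S)$ of the labels in a position is at most $2D\beta^{D+1}$. It takes only polynomially many values, because both complete pairs $\{u_{ik},u'_{ik}\}$ contribute $A_i+B_i+E_i$.

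Let $\Omega=5D\beta^{D+1}+1$. For each value of $\omega(S)$, add one *carrier* mode with label $\Omega-\omega(S)$. The carrier of $\emptyset$ will be called mode $0$. Let $|S\rangle$ now also denote the state with one photon in each token mode of $S$ and one photon in its carrier.

**Lemma 5.** *The states $|S\rangle$ are exactly the number states whose labels sum to $\Omega$.*

*Proof.* Every carrier label exceeds $\Omega/2$. Every token label is divisible by $\beta$, while $\Omega$ is not. Hence there is exactly one carrier photon, and the token labels sum to some $\omega(S)$.

This sum involves at most $2D<\beta$ symbols, counted with multiplicity. Its digits in base $\beta$ therefore determine the multiplicities. These determine the tokens, except that $A_i+B_i+E_i$ can come from either complete pair. Exchanging one complete pair for the other takes a position to a position. ∎

Let $\delta>0$ be small, and let $\lambda=\delta^4$. We choose $\lambda_0=1$, $\lambda_{t_0}=\delta^2\lambda^2$, and $\lambda_j=\lambda$ for all other modes. The frequencies are

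$$
\nu_j=\lambda^{-4}\omega_j+\eta_j ,
$$

where $\omega_j$ is the label of mode $j$. The detunings $\eta_j$ vanish for token modes and are specified below for carriers.

In what follows, $O(\cdot)$ refers to operator or vector norms. All implied constants, and the required lower bounds on $1/\delta$, are at most $2^{\operatorname{poly}}$ in the length of the formula.

Let $\Delta'=\Delta e^{-1/2}$ and $J=\sigma_+-\sigma_-$. It follows from (15) that the $2\times2$ blocks of $\Delta(\sigma_-W+\sigma_+W^*)$ between the states $|S\rangle$ are as follows.

- The diagonal block at $\emptyset$ is zero, since $\lambda_0=1$.
- The diagonal block at $S\ne\emptyset$ is $\Delta_{|S|}\sigma_1$, where $\Delta_{|S|}=\Delta'+O(\lambda^2)$ depends only on $|S|$.
- The block from $S\neq\emptyset$ to a position with one additional token is $\Delta'\lambda^3J+O(\lambda^4)$. Here one token mode and two carriers change.
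- The block from $\emptyset$ to $r$ is $\delta^2\Delta'\lambda^3J+O(\lambda^4)$.
- Apart from the adjoints of these, all other blocks are $O(\lambda^4)$. Indeed, distinct positions with the same carrier differ in at least four tokens, and the remaining pairs differ in two carriers and at least two tokens. For pairs involving $\emptyset$, one of these tokens is $t_0$.

Let $\chi_1$ be a real unit eigenvector of $\epsilon\sigma_3+\Delta'\sigma_1$ with $\chi_1^T\sigma_3\chi_1\le0$. Define $\chi_{m+1}=J\chi_m$ for $m\geq1$. These vectors are also eigenvectors of this matrix, and $\chi_m=\pm\chi_1$ for odd $m$. Let $\chi_0={\uparrow}$ and $\gamma=\chi_1^TJ\chi_0$, so that $|\gamma|\ge1/\sqrt2$.

A carrier determines $|S|$. For $S\ne\emptyset$, choose its detuning $\eta$ so that $\epsilon\sigma_3+\Delta_{|S|}\sigma_1+\eta I$ has the eigenvalue $\epsilon$, with eigenvector $\chi_{|S|}+O(\lambda^2)$. For mode $0$, choose $\eta_0=\delta^3\Delta'\lambda^3$. Then round each detuning to a rational number with error at most $\lambda^4$.

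**The Consensus Value.** To evaluate (14), we need exact eigenvectors of $H$. We obtain them by repeated use of a standard perturbation estimate; e.g., see [22].

**Lemma 6.** *Let $A$ be self-adjoint with an eigenvalue $a$ at distance at least $g$ from the rest of its spectrum, and let $P$ be the eigenprojection. Let $B$ be self-adjoint with $\|B\|\le g/8$. Then there is an isometry $U$ from the range of $P$ onto the spectral subspace of $A+B$ for $(a-g/2,a+g/2)$ such that*

$$
\|U-P\|\le c\|B\|/g,\qquad\|U^*(A+B-a)U-PBP\|\le c\|B\|^2/g,
$$

*where $c$ is an absolute constant.*

*Proof.* Integrating the resolvent identity around $|z-a|=g/2$ shows that the perturbed projection $\tilde P$ satisfies $\|\tilde P-P\|\le8\|B\|/(3g)\le1/3$. On the range of $P$, let $R=(P\tilde PP)^{-1/2}$ and $U=\tilde PR$. Since $P(A-a)=0$, we have $U^*(A+B-a)U=RPB\tilde PR$. Both estimates follow. ∎

First apply Lemma 6 to the subspace $\mathbb C^2\otimes\operatorname{span}\{|S\rangle\}$. Take $A$ to be $\sum_j\nu_jb_j^*b_j$ with the detunings removed on this subspace, and take $B=H-A=O(1)$. By Lemma 5 and the boundedness of the detunings, the gap is at least $\lambda^{-4}/2$. Thus the restriction of $H$ to an exact spectral subspace agrees, to within $O(\lambda^4)$, with its compression to the states $|S\rangle$.

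Next apply Lemma 6 to the eigenvalue $\epsilon$ of the block diagonal part of this compression, after subtracting $\lambda^{-4}\Omega$. We include $\eta_0$ and the rounding errors in the perturbation, which is $O(\lambda^3)$. The gap is bounded below because $\epsilon\Delta\neq0$. We obtain a spectral subspace with an orthonormal basis $\chi_{|S|}\otimes|S\rangle+O(\lambda)$. In this basis, $H$ equals a constant plus $\Delta'\lambda^3$ times

$$
\Gamma+\gamma\delta^2\big(|\emptyset\rangle\langle r|+|r\rangle\langle\emptyset|\big)+\delta^3|\emptyset\rangle\langle\emptyset|+O(\delta^4).
$$

To within $O(\lambda)$, the compression of $z_p$ is diagonal in this basis. Its entry at $\emptyset$ is one, and its entries at positions of odd size are nonpositive.

By Lemma 4, we can apply Lemma 6 again to the kernel of $\Gamma$. Writing $x=\Pi|r\rangle$, this gives

$$
\gamma\delta^2\big(|\emptyset\rangle\langle x|+|x\rangle\langle\emptyset|\big)+\delta^3|\emptyset\rangle\langle\emptyset|+O(\delta^4). \tag{16}
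$$

A final application of Lemma 6 to the leading term of (16) separates the two cases.

- If the formula is true, then $x=0$. There is a simple eigenvalue with eigenvector $|\emptyset\rangle+O(\delta)$. The mean of $z_p$ in this eigenvector is $1+O(\delta)$.
- If the formula is false, there are two distinct simple eigenvalues with eigenvectors $(|\emptyset\rangle\pm x/\|x\|)/\sqrt2+O(\delta)$. The mean of $z_p$ in each is at most $1/2+O(\delta)$.

Each step used a complete spectral subspace, so these correspond to simple eigenvalues of $H$.

In the same way, the subspace with no photons yields two simple eigenvalues of $H$. Their eigenvectors are within $O(\delta)$ of the eigenvectors of $\epsilon\sigma_3+\Delta'\sigma_1$ tensored with the vacuum.

Now $\psi={\uparrow}\otimes W_0(-1/2)|0\rangle+O(\delta)$. Up to $O(\delta)$, it has weight $\pi_0=e^{-1/4}$ on ${\uparrow}\otimes|0\rangle$, and weight $\pi_1=\pi_0/4\in(0.194,0.195)$ on ${\uparrow}\otimes|\emptyset\rangle$. The two eigenvalues with no photons contribute $\zeta+O(\delta)$ to (14), where

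$$
\zeta=\frac{\pi_0\,\epsilon^2}{\epsilon^2+\Delta'^2}.
$$

The eigenvalues found from (16) contribute $\pi_1+O(\delta)$ if the formula is true, and at most $\pi_1/2+O(\delta)$ if it is false. All other eigenvalues together have weight $1-\pi_0-\pi_1+O(\delta)$, and $1-\pi_0-\pi_1<0.027$.

Hence, for $\delta=2^{-\operatorname{poly}}$ sufficiently small,

$$
v\ge\zeta+0.16\ \text{ if the formula is true},\qquad v\le\zeta+0.13\ \text{ if it is false}.
$$

The network has polynomially many nodes, and its rational weights can be computed in polynomial time. This completes the proof of the following result.

**Theorem 3.** *Fix a single qubit plant (13) with nonzero rational $\epsilon$ and $\Delta$. Consider networks (2) consisting of triangles which share the plant node, with rational weights given in binary. Let the plant start with $z_p=1$, and let the network start in the ground state of $\mathcal H_o$. Then the mean outputs of all nodes converge in time average to a common value, and approximating this value to within $1/100$ is PSPACE-hard.*

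**Remark 3.** When $\Delta=0$, the output is conserved and the argument of [1] gives $v=1$. The reduction above uses exponentially large weights, and it does not cover $\epsilon=0$. We do not know whether the problem in Theorem 1 remains undecidable when the plant is a single qubit.

## VI. Illustrative Example

We illustrate Lemmas 1 and 2 with a small pencil, using a Diophantine equation as in [8]. For a positive integer $\mu$, let $L$ map $(f_0,\dots,f_6)$ to

$$
\begin{aligned}
\big(\,&c_1f_3-\mu c_2f_6-f_0,\\
&f_1-c_1^*f_0,\quad f_2-c_1f_1,\quad f_3-c_1^*f_2,\\
&f_4-c_2^*f_0,\quad f_5-c_2f_4,\quad f_6-c_2^*f_5\,\big).
\end{aligned}
$$

This pencil is graded by $M=\operatorname{diag}(0,-1,0,-1,-1,0,-1)$. The system (8) then has a 56 level plant and four identical oscillators. Eliminating $f_1,\dots,f_6$ from $Lf=0$ gives

$$
\big((c_1c_1^*)^2-\mu(c_2c_2^*)^2-1\big)f_0=0 .
$$

Hence time averaged consensus fails exactly when $x^2-\mu y^2=1$ has a solution in positive integers.

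For $\mu=64$, there is no solution. The time average of every node output then converges to $z_p(0)$ on all of $\mathcal D$.

For $\mu=61$, the smallest solution is $x=1766319049$, $y=226153980$. Thus consensus fails, and the limiting error operator has norm $1/\sqrt8$. However, the kernel of $K$ lies in the subspace $Q\ge x+y-2$, and $Q$ does not exceed the total photon number. The time averaged error therefore tends to zero for every initial state containing fewer than $1.99\times10^9$ photons.
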